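# Optimization Is Estimation: The Worth of the Maximum Value under Every Gaussian Process Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several Bayesian optimization strategies are designed as if the maximum value of the objective were known, and are then run with an estimate of it. We determine how much this number is worth, for every Gaussian process (GP) prior and against all strategies. Suppose that a strategy which is told the exact maximum has cumulative regret at most $R$ with probability $1-\delta$. We construct a strategy which is told nothing and, with probability $1-O(\delta)$, has regret $O(\Lambda^{1+\gamma})$ times the sum of $R$, a noise term $\tilde O(\sigma\sqrt T)$ and the cost of one round. Here $\gamma>0$ is arbitrary, and $\Lambda$ is logarithmic in $T/\delta$ and doubly logarithmic in the size of the domain. No exponent below 1 is possible. In expectation the answer is different: knowing the maximum can square the average regret and, up to logarithms, can do no more. The reason is that, under a Gaussian prior, any procedure that checks a claimed maximum can be made to estimate it, and any data that determine the maximum also locate a near-maximizer.

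## 1 Introduction

Bayesian optimization uses a GP model to decide where to evaluate an expensive function $f$. The decision looks easier when $M=\max f$ is known, because the player can then see its own regret. The EST strategy of Wang, Zhou and Jegelka [1] starts from this point. It is derived for known $M$ and run with a posterior estimate, and its regret bound assumes that the estimate never falls below $M$. Max-value entropy search [2] goes further and chooses evaluations in order to learn $M$.

Two premises lie behind these methods. One is that a strategy built for known $M$ can be made to work without it. The other is that learning the value of the maximum is as good as learning its location.

For general priors both are false. Let $f$ vanish on $\{1,\dots,N\}$ except at one uniformly random point $x^*$. If $f(x^*)=1+x^*/N$, then $M$ gives away $x^*$, which otherwise takes order $N$ evaluations to find. If $f(x^*)=1$, then $M$ is known from the start and says nothing about $x^*$. Even Gaussian maxima can encode locations. For independent standard normal values, the two numbers $\max_x f(x)$ and $\max_x(f(x)+\tau x)$ identify $x^*$ with probability tending to one as $\tau\to0$.

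We show that both premises nevertheless hold for every Gaussian prior, with no assumption of smoothness, stationarity or small information gain.

- Any strategy that uses the exact value of $M$ can be converted, as a black box, into one that does not. The conversion costs a constant factor in failure probability and a nearly logarithmic factor in regret or in evaluations (Theorems 3.1 and 3.3). For regret, a logarithmic factor is necessary (Theorem 4.1a).
- If the optimal expected regret per round is $\rho\ge 1/T$ when $M$ is known, then it is $\tilde O(\sqrt\rho)$ when $M$ is unknown. This is tight up to logarithms (Corollary 3.2 and Theorem 4.1b).
- Whenever the data determine $M$ to accuracy $\varepsilon$, the maximizer of the posterior mean is $O(\varepsilon\log N)$-optimal (Proposition 2.4).

The main difficulty is that the given strategy promises nothing when its input is wrong, however slightly, and a guess of $M$ is essentially always wrong. Our solution extracts information from its failures.

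**Related work.** The closest work is [1], followed by the analysis in [3] of probability of improvement over a sampled maximum. Like the bounds for GP-UCB and Thompson sampling [4, 5, 6], these results concern particular acquisition rules. Nguyen and Osborne [7] design rules for a known maximum. With finitely many arms, a known optimal mean allows bounded regret on each instance [8, 9], and in Hölder classes it allows adaptation to smoothness [10]. Russo et al. [11, App. B.9] compare value estimation with argmax localization for a hierarchical squared exponential prior. We know of no earlier comparison of the optimal regret with and without $M$ for general correlated priors.

Several tools are borrowed. Restarting a method with revised guesses of the optimal value is familiar from the Polyak step size [12]. There, the effect of a wrong guess can be computed from the method itself. Our search is a relative of probabilistic bisection [13], and stopping a strategy when it breaks its promised regret bound is standard in model selection [14]. Lemma 2.2 is an elementary consequence of log-concavity. Proposition 2.4 follows quickly from Nazarov's inequality [15, 16]; related bounds on Gaussian maxima appear in [17, 18].

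### 1.1 Background and Notation

Let $\mathfrak X$ have $N$ points, and let $f\sim GP(\mu_0,k)$ with arbitrary mean and kernel. Infinite domains are treated in Section 5. In round $t$ the player chooses $x_t$ and observes $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma\ge0$. Write $M=\max_x f(x)$. The cumulative regret is $R_T=\sum_{t\le T}(M-f(x_t))$.

A *strategy* may use the prior, the past observations and independent randomness. Its history $\mathfrak D$ includes that randomness, and the law of $f$ given $\mathfrak D$ is the usual GP posterior. An *informed strategy* is a jointly measurable family $(\pi_m)_{m\in\mathbb R}$ of strategies, which is run with $m=M$. Probabilities are over $f$, the noise and the randomization.

We write $Q$ for the standard normal tail. The constants $C$ are universal, and $C_\gamma$ depends only on $\gamma$. We use two published facts.

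- **Log-concavity** [19]. Every Gaussian law $P$, degenerate or not, satisfies $P(\theta A+(1-\theta)A')\ge P(A)^\theta P(A')^{1-\theta}$ for convex $A,A'$ and $\theta\in(0,1)$. Hence $F(m)=\Pr[M\le m]$ is log-concave under the prior and under every posterior.
- **Nazarov's inequality** [15, 16]. Let $g$ be a Gaussian vector with at most $N$ coordinates, each with standard deviation at least $s>0$. Then
$$\Pr[a\le\max g\le b]\le (b-a)\big(\sqrt{2\log N}+2\big)/s .$$

### 1.2 Existing uses of the maximum value

Let $\mu$ and $\sigma^2(\cdot)$ be the posterior mean and variance.

**Plug-in.** EST [1] minimizes $(\hat m-\mu(x))/\sigma(x)$, where $\hat m$ approximates $\mathbb E[M\mid\mathfrak D]$. With $\hat m=M$ it is an informed strategy.

**Sampling.** The method of [3] applies the same rule with $\hat m$ drawn from the posterior of $M$.

**Information.** Max-value entropy search [2] maximizes an approximation of the information that the next observation carries about $M$.

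## 2 Estimation as verification

We first show how to estimate $M$ with a procedure that can only check a claimed value.

A *test* is a randomized procedure $\mathrm{Test}(m,v)$, measurable in $m\in\mathbb R$ and $v>0$. It makes a bounded number of fresh evaluations and then *rejects*, *accepts* or *quits*. Quitting lets an application end the search once it has what it needs. We require, for every fixed $f$:

- **(T1)** For all $v$, $\mathrm{Test}(M,v)$ rejects with probability at most $\beta(f)$.
- **(T2)** If $M\le m-v$, then $\mathrm{Test}(m,v)$ accepts with probability at most $\delta'$.

A test may reject every $m\ne M$, so its verdict need not say on which side of $m$ the maximum lies. We will see that its *data* must.

Algorithm 1 maintains a putative upper bound $b$ on $M$. Its step size comes from a truncated version of the estimate in [1]:
$$\mathrm{gap}(b)=b-\mathbb E[M\mid\mathfrak D,\ M\le b].$$
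The gap is always computed from the current history, and it is $0$ if the condition has probability zero.

> **Algorithm 1** (parameters $G,h,J,\lambda$). Set $b\leftarrow G$. For stages $j=1,\dots,J$:
>
> 1. Set $u\leftarrow\mathrm{gap}(b)$. If $u=0$, end the search.
> 2. Draw $r_j\in\{1,\dots,h\}$ with $\Pr[r_j=i]=q_i\propto\lambda^i$.
> 3. For $i=1,\dots,r_j$:
>    - Set $v\leftarrow2^{-i-3}u$ and draw $m$ uniformly from $(b-2v,\,b-v]$.
>    - Run $\mathrm{Test}(m,v)$. If it quits, end the search.
>    - If now $\mathrm{gap}(b)\le u/2$, *abandon* this stage and start the next one.
> 4. *Cut*: set $b\leftarrow b-v$.

**Theorem 2.1.** *Let $\gamma\in(0,1]$, $\delta\in(0,1/4]$ and $0<\eta\le G$, and assume $\Pr[|M|>G]\le\delta$. Set*
$$L=\Big\lceil\log\frac{2\sqrt{G/\eta}}{\delta}\Big\rceil,\quad \lambda=2^{1+2/\gamma},\quad h=\Big\lceil\frac\gamma2\log_2(16L)\Big\rceil,\quad J=2^{h+4}L,\quad \delta'=\frac{\delta}{hJ}.$$
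*Suppose that (T1) and (T2) hold with $\mathbb E\beta(f)\le2\delta$. Then Algorithm 1 runs at most $hJ\le C_\gamma L^{1+\gamma}$ tests, and the final $b$ satisfies*
$$\Pr[M>b]\le(16\lambda+2)\delta,\qquad \Pr[\text{no test quits and }M<b-\eta]\le\delta .$$

The proof uses two lemmas, which are proved in the supplement. The first says that if the density of $M$ is small at a point above its bulk, then there is little mass just beyond that point.

**Lemma 2.2.** *Let $F$ be the distribution function of $M$ under a Gaussian law, and let $p$ be its right derivative. If $0<b-m<\mathrm{gap}(b)/2$, then*
$$\text{(a)}\ \ F(m)>F(b)/2,\qquad\qquad \text{(b)}\ \ F(b)-F(m)\le2(b-m)\,p(m).$$

The second says that a rejection leaves little posterior density at the rejected value. It is the only link between runs with a guess and runs with the true maximum.

**Lemma 2.3.** *Let $f$ have any Gaussian law and assume (T1). Fix $v>0$ and a Borel set $S$. For a fixed number $m$, let $p^{(m)}$ be the right derivative of the posterior distribution function of $M$ after running $\mathrm{Test}(m,v)$. Then*
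$$\int_S\mathbb E\big[p^{(m)}(m)\,\mathbf 1\{\mathrm{Test}(m,v)\text{ rejects}\}\big]\,dm\ \le\ \mathbb E\big[\beta(f)\mathbf 1\{M\in S\}\big].$$

*Proof (Thm. 2.1).* The bound on $hJ$ follows from $2^h\le2(16L)^{\gamma/2}$. Draw all the $r_j$ in advance. Call a test *passed* if it does not quit and the stage is not abandoned right after it.

**Step 1: $b$ stays above $M$.** Let $E_j$ be the event that stage $j$ ends with a cut and $M$ lies in the removed interval $(b-v,b]$. These events are disjoint. Put
$$e_{j,i}=\Pr[E_j\mid r_j=i],\qquad \ell_{j,i}=\mathbb E[\beta(f)\mathbf 1_{E_j}\mid r_j=i],\qquad \ell_{j,0}=\mathbb E\beta(f).$$
We claim that
$$e_{j,i}\le4\ell_{j,i-1}+\delta'.\tag{1}$$

Condition on $r_j=i$ and on the history before the $i$-th guess is drawn, the earlier tests of the stage having been passed. Let $F$ and $p$ refer to the posterior after test $i$. If this test is passed, then $\mathrm{gap}(b)>u/2\ge8v$. So Lemma 2.2 applies at every point of $[b-4v,b)$.

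- If the test accepted, part (a) gives $F(b)-F(b-v)\le F(b-3v)\le F(m-v)$. This case contributes at most $\Pr[\text{accept},\,M\le m-v]\le\delta'$ to the conditional probability of $E_j$.
- If the test rejected, part (b) gives $F(b)-F(b-v)\le4v\,p(m)$. The guess $m$ has density $1/v$ on $S=(b-2v,b-v]$. Apply Lemma 2.3 to the posterior before the test. This case contributes at most four times the conditional expectation of $\beta(f)\mathbf 1\{M\in S\}$.

Hence
$$e_{j,i}\le4\,\mathbb E\big[\beta(f);\ \text{stage } j \text{ reaches test } i,\ M\in(b-2v,b]\ \big|\ r_j=i\big]+\delta'.$$
For $i=1$ this gives (1). For $i\ge2$, the joint law of $f$ and of everything up to the end of test $i-1$ is the same under $r_j=i$ as under $r_j=i-1$. Under the latter, passing these tests causes a cut that removes $(b-2v,b]$. So the expectation is $\ell_{j,i-1}$, which proves (1).

Disjointness gives $\sum_j\sum_{i\ge1}q_i\ell_{j,i}\le\mathbb E\beta(f)$. Also $q_i=\lambda q_{i-1}$, and
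$$Jq_1\le J\lambda^{1-h}=16L\lambda\,2^{-2h/\gamma}\le\lambda .$$
Summing (1) with the weights $q_i$ yields
$$\sum_j\Pr[E_j]\le4(Jq_1+\lambda)\,\mathbb E\beta(f)+J\delta'\le(16\lambda+1)\delta .$$
Adding $\Pr[M>G]$ proves the first bound.

**Step 2: $b$ approaches $M$.** Let $F$ be the current posterior distribution function, and define
$$\Psi=\sqrt{F(b)\,\mathbb E[(b-M)_+\mid\mathfrak D]}=F(b)\sqrt{\mathrm{gap}(b)} .$$
Set $\Psi=0$ once a test has quit. Under the prior, $F(m)\le\delta\le F(G)/2$ for all $m<-G$. Lemma 2.2(a) then gives $\mathrm{gap}(G)\le4G$, so initially $\Psi\le2\sqrt G$.

Condition on the history at the start of a stage with $u>0$. Let $\tilde F$ be the posterior distribution function at the end of the stage. Let $\tilde u$ be the gap at that time, evaluated at the old $b$. The tower property gives
$$\mathbb E\tilde F(b)=F(b),\qquad\mathbb E[\tilde F(b)\tilde u]=F(b)u.\tag{2}$$
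With $\kappa=2^{-h-4}\le1/32$, we claim that the new potential satisfies
$$\Psi^+\le\sqrt u\,\tilde F(b)\Big(\frac{1+\tilde u/u}{2}-\kappa\Big).\tag{3}$$

After a quit this is trivial. After an abandonment, $z=\tilde u/u\le1/2$, and (3) follows from
$$\frac{1+z}2-\sqrt z=\frac{(1-\sqrt z)^2}{2}\ge\frac1{32}.$$
After a cut, $\tilde u\ge8v$. With $w=\tilde F(b-v)/\tilde F(b)\le1$,
$$(\Psi^+)^2\le\tilde F(b)^2\,w(\tilde u-vw)\le\tilde F(b)^2(\tilde u-v).$$
Now (3) follows from $\sqrt z\le(1+z)/2$ and $v/(2u)\ge\kappa$.

By (2) and (3), each stage multiplies $\mathbb E\Psi$ by at most $1-\kappa$. At the end, $\mathbb E\Psi\le2\sqrt G\,e^{-L}\le\delta\sqrt\eta$. If no test has quit, then
$$\Pr[M<b-\eta\mid\mathfrak D]\le\min\{F(b),\ \mathbb E[(b-M)_+\mid\mathfrak D]/\eta\}\le\Psi/\sqrt\eta .$$
Taking expectations proves the second bound. ∎

The random stage length $r_j$ is what keeps the failure probability at $O(\delta)$. It charges each wrong cut to the failure weight $\beta$ of functions that are themselves cut away, so that this weight is not paid again in every stage.

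### 2.1 Connection to optimization

An accurate estimate of $M$ yields a good point without further evaluations.

**Proposition 2.4.** *Let $f$ be Gaussian on $N$ points with mean $\mu$, and let $\hat x$ maximize $\mu$. For all $a\le b$,*
$$\Pr\big[M-f(\hat x)>25(b-a)\log(2N)\big]\le4\Pr\big[M\notin[a,b]\big].$$

*Proof.* We may assume $\Pr[M\in[a,b]]\ge3/4$. Put $\Delta=a-\mu(\hat x)$ and $z=\sqrt{2\log(2N)}$.

Suppose $\Delta>0$. A point with standard deviation below $\Delta/z$ reaches $a$ with probability at most $Q(z)\le1/(4N)$. So the maximum over the remaining points lies in $[a,b]$ with probability at least $1/2$. Nazarov's inequality gives
$$\Delta\le2z(z+2)(b-a)\le11(b-a)\log(2N).$$
This bound is trivial if $\Delta\le0$.

By symmetry, $\Pr[f(\hat x)<2\mu(\hat x)-b]=\Pr[f(\hat x)>b]\le\Pr[M>b]$. Outside an event of probability at most $2\Pr[M>b]$, we therefore have
$$M-f(\hat x)\le2(b-a+\Delta)\le25(b-a)\log(2N).\qquad∎$$

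Apply this to the posterior. If any strategy estimates $M$ within $\varepsilon$ with probability $1-\delta$, then the maximizer of its posterior mean is $50\varepsilon\log(2N)$-optimal with probability $1-4\delta$. The logarithm is needed: for independent standard normal values and no data, $M$ is known to within $O(1/\sqrt{\log N})$, while any fixed point has regret of order $\sqrt{\log N}$. Conversely, repeated evaluation of a near-maximizer estimates $M$.

## 3 Regret Bounds

We can now state the main result.

**Theorem 3.1.** *Let $\gamma\in(0,1]$ and $\delta\in(0,1/4]$. Let $f$ have any Gaussian prior, and let $G>0$ satisfy $\Pr[\max_x|f(x)|>G]\le\delta$. Suppose that some informed strategy has $\Pr[R_T>R]\le\delta$. Then there is a strategy that does not know $M$ and, with probability at least $1-C_\gamma\delta$, has*
$$R_T\le C_\gamma\,\Lambda^{1+\gamma}\Big(R+G+\sigma\sqrt{T\log(\Lambda/\delta)}\Big),\qquad \Lambda=\log\frac{T\log(2N)}{\delta}.$$

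A term of order $\sigma\sqrt T$ is unavoidable. Take two points with $f(1)=0$ and $f(2)\sim\mathcal N(0,\sigma^2/T)$. An informed player has no regret, while $T$ observations cannot reliably determine the sign of $f(2)$.

*Proof (Thm. 3.1).* Take the parameters of Theorem 2.1 with $\eta=G/(25T\log(2N))$, so that $L\le5\Lambda$. Put
$$s=\sigma\sqrt{2T\log(1/\delta')},\qquad B=R+2s+2G .$$
By the maximal inequality for Gaussian sums, the running sum of $T$ noise terms ever exceeds $s$ with probability at most $\delta'$. The same holds for its negative.

**The test.** $\mathrm{Test}(m,v)$ starts a fresh copy of $\pi_m$, which sees only its own data, and runs it for $n=\min\{T,\lceil B/v\rceil\}$ rounds. It rejects as soon as the running sum of $m-y_t$ exceeds $R+s$. If this never happens, it accepts when $n<T$ and quits when $n=T$.

Let $\beta(f)$ be the probability, given $f$, that the threshold is exceeded during a full $T$-round run of $\pi_M$. In such a run, the running sum equals the regret so far minus the accumulated noise. Thus (T1) holds with $\mathbb E\beta(f)\le\delta+\delta'\le2\delta$.

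If $M\le m-v$ and $n<T$, then the sum after $n$ rounds is at least $B-\sum_t\epsilon_t$. Acceptance then requires $\sum_t\epsilon_t>s$, which gives (T2).

**The strategy.** Run Algorithm 1 with this test. If no test quits, repeat the maximizer $\hat x$ of the final posterior mean $T$ times. The strategy consists of the first $T$ evaluations of this procedure. There are always at least $T$, since a test that quits has itself made $T$. The regret of each round is nonnegative, so it suffices to bound the regret of the whole procedure.

**The regret.** Outside an event of probability $(16\lambda+4)\delta$, three things hold: $\max|f|\le G$, no test has a running noise sum above $s$, and $M\le b$ throughout.

Consider a test on this event. Over all its rounds but the last, $\sum_t(m-f(x_t))\le R+2s$. There are at most $B/v$ such rounds, and $M-m\le2v$. The last round costs at most $2G$. The regret of the test is therefore at most
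$$(R+2s)+2B+2G=3B .$$

If no test quits, apply Proposition 2.4 to the final posterior and the interval $[b-\eta,b]$. By Theorem 2.1, we have $M-f(\hat x)\le G/T$ outside an event of probability $4(16\lambda+3)\delta$.

Altogether, $R_T\le3hJB+G$ with probability at least $1-(80\lambda+16)\delta$. It remains to use $hJ\le C_\gamma\Lambda^{1+\gamma}$ and $\log(1/\delta')\le C_\gamma\log(\Lambda/\delta)$. ∎

Next we turn to expected regret. Let $\mathcal R_T$ and $\mathcal R_T^\circ$ be the infima of $\mathbb ER_T$ over strategies and over informed strategies, respectively.

**Corollary 3.2.** *If $|\mu_0|\le1$, $k(x,x)\le1$ and $\sigma\le1$, then*
$$\mathcal R_T^\circ\le\mathcal R_T\le C\log^3(2NT)\,\sqrt{T\,(1+\mathcal R^\circ_T)} .$$

*Proof.* The first inequality is clear. Let $G=1+\sqrt{2\log(2NT)}$. A union bound gives $\Pr[\max|f|>G]\le1/T$ and $\mathbb E(\max|f|-G)_+\le1/T$.

Put $\delta=\sqrt{(1+\mathcal R_T^\circ)/T}$. If $\delta>1/4$, the trivial bound $\mathcal R_T\le2GT+2$ suffices. Otherwise choose an informed strategy with $\mathbb ER_T\le\delta^2T$. By Markov's inequality it has $\Pr[R_T>\delta T]\le\delta$. Apply Theorem 3.1 with $R=\delta T$ and $\gamma=1$. The failure event adds at most $2GT\cdot C\delta+2$ to the expectation. ∎

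The same search handles simple regret.

**Theorem 3.3.** *Let $\gamma,\delta,G$ be as in Theorem 3.1, and let $0<\varepsilon\le G$. Suppose that an informed strategy makes $n\ge1$ evaluations and returns an $\varepsilon$-optimal point with probability at least $1-\delta$. Then a strategy that does not know $M$ returns a $9\varepsilon$-optimal point with probability at least $1-C_\gamma\delta$, after at most*
$$C_\gamma\Lambda^{1+\gamma}\Big(n+\frac{\sigma^2}{\varepsilon^2}\log\frac\Lambda\delta\Big)\ \text{ evaluations, where }\ \Lambda=\log\frac{G\log(2N)}{\varepsilon\delta}.$$

*Proof.* Use Theorem 2.1 with $\eta=\varepsilon/(25\log(2N))$. The test runs $\pi_m$ and then evaluates its output $x$ another $1+\lceil2\sigma^2\varepsilon^{-2}\log(2/\delta')\rceil$ times. The average $\bar y$ is within $\varepsilon$ of $f(x)$ except with probability $\delta'$. The test rejects if $\bar y<m-2\varepsilon$. Otherwise it accepts if $v>3\varepsilon$, and quits with output $x$ if $v\le3\varepsilon$.

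With $m=M$, a rejection requires that $\pi_M$ fails or that $\bar y$ is inaccurate, which gives (T1). With $M\le m-v$, an acceptance requires $\bar y>f(x)+\varepsilon$, which gives (T2).

Except with probability $C_\gamma\delta$, all averages are accurate and $M\le b$. A quit then returns a point with $f(x)\ge m-3\varepsilon\ge b-9\varepsilon\ge M-9\varepsilon$. If no test quits, return the maximizer of the posterior mean and apply Proposition 2.4 as before. ∎

## 4 Hard Priors

Priors with independent values show that both conversion rates for cumulative regret are essentially optimal.

**Theorem 4.1.**

*(a) Fix $\delta\in(0,1/4]$ and let $\sigma=0$. For all large $T$ there are a Gaussian prior and a number $R\ge1$ with the following properties. We have $N\le T$ and $\Pr[\max|f|>5]\le\delta$. Some informed strategy has $\Pr[R_T>R]\le\delta$. Every strategy that does not know $M$ has*
$$\Pr\Big[R_T\ge \frac{R\log T}{C\log(1/\delta)}\Big]\ge\frac1{64}.$$

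*(b) Let $\sigma\in[0,1]$. For all large $T$ and every integer $K\in[\sqrt T,T/2]$, there is a prior on $K+1$ points, satisfying the assumptions of Corollary 3.2, with*
$$\mathcal R_T^\circ\le C\,\frac{K^2}{T}\log^3T,\qquad\mathcal R_T\ge\frac{K}{256\log T}.$$

Both priors have a safe point $o$ with $f(o)=0$. Every other point has
$$f(x)=c_x(Z_x/t_x-1),$$
where the $Z_x$ are independent standard normals and $c_x\in(0,1]$. Such a point is positive with probability $p_x=Q(t_x)$.

We choose $p_x\in[T^{-1},T^{-1/4}]$, so that $\frac14\log T\le t_x^2\le2\log T$ for large $T$. The normal hazard rate at $z\ge1$ lies between $z$ and $2z$, and the normal density decreases there. Hence, for $w>0$,
$$\Pr[f(x)>wc_x/t_x^2\mid f(x)>0]\le e^{-w},\qquad\Pr[f(x)\le wc_x/t_x^2\mid f(x)>0]\le2w.\tag{4}$$

The next lemma, proved in the supplement, says that an uninformed player must either inspect most points or risk missing a positive one.

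**Lemma 4.2.** *Suppose that $c_x=Ap_x$ for all $x\ne o$, and that $\alpha=\sum_xp_x\le1/2$. For large $T$, every strategy that does not know $M$ satisfies*
$$\Pr\Big[R_T\ge\frac{\alpha A}{8}\Big]\ge\frac18\qquad\text{or}\qquad\Pr\Big[R_T\ge\frac{T\min_xc_x}{8\log T}\Big]\ge\frac\alpha{32}.$$

*Proof (Thm. 4.1a).* Let $K=\lceil T^{1/4}\rceil$, $\omega=\lceil200/\delta^2\rceil$ and $W=\lfloor\log T/(4\log\omega)\rfloor$. For $g=1,\dots,W$, take a group of $K\omega^g$ points with
$$c_x=\omega^{-g},\qquad p_x=\frac{1}{2WK\omega^g}.$$
Then $\alpha=1/2$, $A=2WK$ and $\min_xc_x\ge T^{-1/4}$. For large $T$, Lemma 4.2 gives $\Pr[R_T\ge WK/8]\ge1/64$.

Call group $g$ *compatible* with $m$ if $m\,\omega^g\log T\in[\delta/8,\ 4\log(4/\delta)]$. By the choice of $\omega$, at most one group is compatible with any $m$. By (4) and a union bound, with probability at least $1-\delta/2$ every positive value is compatible with its own group.

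The informed strategy evaluates each point of the compatible group once and then stays at the best one. If there is no compatible group, it stays at $o$. With probability at least $1-\delta/2$, all $|Z_x|\le2\sqrt{\log T}$, and so $|f(x)|\le5c_x$. On both events, each evaluation in the scan costs at most $6\omega^{-g}$ for large $T$, and there is no regret afterwards. So $R=6K$ works. ∎

*Proof (Thm. 4.1b).* Take $K$ points with $c_x=1$ and $p_x=1/T$. Then $A=T$ and $\alpha=K/T$, and Lemma 4.2 gives the lower bound.

The informed strategy stays at $o$ if $m\le0$. Otherwise it visits the $K$ points in order. It leaves a point after $n$ evaluations if the sum of $m-y_t$ over them exceeds $\sqrt{6n\log T}$. If it leaves them all, it returns to $o$.

With probability at least $1-2/T$, independently of $f$, every block of $n$ consecutive noise terms has a sum of absolute value at most $\sqrt{6n\log T}$. The complementary event contributes at most $4\,\mathbb E\max|f|\le C$ to the expected regret. On the good event the maximizer is never left, and a point with gap $\Delta>0$ costs at most
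$$\Delta+\min\{T\Delta,\ 24\log T/\Delta\}.$$

Let $M_x\ge0$ be the maximum over all points other than $x$. The point $x$ contributes only if $M_x>0$, and then $\Delta=M_x-f(x)$. We have $\Pr[M_x>0]\le\alpha$ and, by (4), $\mathbb EM_x\le\alpha$. The value $f(x)$ is independent of $M_x$, has $\mathbb E|f(x)|\le2$, and has density at most $t_x$. Splitting at $\Delta=1/T$ and $\Delta=1$, the expected contribution of $x$ is at most
$$3\alpha+\alpha\big(1+24t_x\log^2T+24\log T\big)\le C\alpha\log^3T .$$
Summing over the $K$ points completes the proof. ∎

## 5 Discussion

**What the maximum is good for.** Theorem 4.1 shows two uses of $M$. Its order of magnitude can select one of logarithmically many scales. It can also reveal that a rare event has not occurred, which saves the cost of checking for that event. The second use explains why expected and high-probability regret behave differently.

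**Discretization.** Let $\mathfrak X$ be countable, for instance the rational points of $[0,1]^d$, let $f$ be almost surely bounded, and put $M=\sup f$. Then $F$ is a limit of log-concave functions, and the proof of Lemma 2.3 needs only that there are countably many designs. So Theorem 2.1 holds unchanged.

For the last step, choose a finite set $\mathfrak W$ with $\Pr[M-\max_{\mathfrak W}f>\eta]\le\delta$. Apply Proposition 2.4 on $\mathfrak W$ with the interval $[b-2\eta,b]$. The resulting point has regret at most $\eta+50\eta\log(2|\mathfrak W|)$, outside an event of probability $C_\gamma\delta$. For Hölder continuous sample paths, a grid has $\log|\mathfrak W|=O(d\log(1/\eta))$, with constants depending on the Hölder bound. A polynomially small $\eta$ therefore suffices, and the overhead remains $O(\log^{1+\gamma}T)$ for a fixed prior and fixed $\delta$.

**Beyond Gaussian priors.** Theorem 2.1 uses only that posteriors are log-concave. It therefore holds for every log-concave prior on $\mathbb R^N$ when $\sigma>0$.

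Proposition 2.4 has a substitute in this setting. Suppose $\Pr[M\in[b-\eta,b]]\ge3/4$, and condition on $M\le b$, which preserves log-concavity. Some $x$ then has $f(x)\ge b-\eta$ with probability at least $3/(4N)$. Log-concavity of the tail of $b-f(x)\ge0$ gives
$$\Pr[b-f(x)>z\mid M\le b]\le e^{-3z/(4N\eta)}\qquad(z\ge\eta).$$
Taking $z=2N\eta\log(1/\delta)$ extends Theorems 3.1 and 3.3 to all log-concave priors, with $N$ in place of $\log(2N)$ inside $\Lambda$.

**Relation to entropy search.** Proposition 2.4 supports the target chosen by max-value entropy search: under a Gaussian prior, resolving the scalar $M$ solves the optimization problem. It does not show that a myopic rule resolves $M$ at the best rate.

**Limitations.** We count evaluations and not computation, and the prior is assumed correct. The converted strategy uses $T$, $\delta$ and the informed guarantee $R$. The logarithmic lower bound is proved for exact evaluations. We do not know whether $\gamma=0$ is possible in Theorem 3.1.

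## 6 Conclusion

Under every Gaussian prior, checking a claimed maximum suffices to estimate it, and estimating it suffices to optimize. Consequently, a strategy may be designed as though the maximum were known. Up to the cost of noise, removing this assumption loses a nearly logarithmic factor in high-probability regret and a square root in expected regret per round. Neither loss can be substantially reduced.

# Supplement

## A Proofs

### A.1 Proofs from Section 2

**Proof of Lemma 2.2.** The function $S(z)=F(b-z)/F(b)$ is nonincreasing and log-concave. It has $S(0)=1$ and $\int_0^\infty S=\mathrm{gap}(b)$.

If $S(z)\le1/2$, then log-concavity gives $S(jz)\le2^{-j}$ for all integers $j\ge0$. Hence
$$\mathrm{gap}(b)\le z\sum_{j\ge0}2^{-j}=2z.$$
Taking $z=b-m$ proves (a).

Concavity of $\log F$ gives
$$1-\frac{F(m)}{F(b)}\le\log\frac{F(b)}{F(m)}\le(b-m)\frac{p(m)}{F(m)} .$$
Multiplying by $F(b)$ and using (a) proves (b). ∎

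**Proof of Lemma 2.3.** By (T1), it suffices to bound the left side by $\Pr[M\in S,\ \mathrm{Test}(M,v)\text{ rejects}]$. To prove this bound we may fix the internal randomness of the test.

For a finite sequence $\mathbf x$ of points, put $Y^{\mathbf x}=(f(x_i)+\epsilon_i)_i$, and let $\nu_{\mathbf x}$ be its law. Let $F_{\mathbf x,\mathbf y}$ be the distribution function of $M$ under the GP posterior given $Y^{\mathbf x}=\mathbf y$, and let $p_{\mathbf x,\mathbf y}$ be its right derivative. None of these objects depends on the test or on $m$.

Let $\chi(m,\mathbf x,\mathbf y)$ equal 1 if $\mathrm{Test}(m,v)$, on receiving the answers $\mathbf y$, queries exactly $\mathbf x$ and then rejects. Let it equal 0 otherwise. For every $m$ and every realization of $f$ and the noise,
$$\mathbf 1\{\mathrm{Test}(m,v)\text{ rejects}\}=\sum_{\mathbf x}\chi(m,\mathbf x,Y^{\mathbf x}).$$
We may therefore substitute $m=M$. Conditioning each term on $Y^{\mathbf x}$ gives
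$$\Pr[M\in S,\ \mathrm{Test}(M,v)\text{ rejects}]=\sum_{\mathbf x}\int\nu_{\mathbf x}(d\mathbf y)\int_S\chi(m,\mathbf x,\mathbf y)\,dF_{\mathbf x,\mathbf y}(m).$$

The measure $dF_{\mathbf x,\mathbf y}$ dominates its absolutely continuous part $p_{\mathbf x,\mathbf y}(m)\,dm$. By Tonelli's theorem, the last expression is at least
$$\int_S\ \sum_{\mathbf x}\int\chi(m,\mathbf x,\mathbf y)\,p_{\mathbf x,\mathbf y}(m)\,\nu_{\mathbf x}(d\mathbf y)\ dm .$$
For each fixed $m$, the integrand equals $\mathbb E[p^{(m)}(m)\mathbf 1\{\mathrm{Test}(m,v)\text{ rejects}\}]$. ∎

### A.2 Proofs from Section 4

**Proof of Lemma 4.2.** A player with exact evaluations can simulate noise, so assume $\sigma=0$.

Generate $f$ in two steps. First draw $f^-$, with each coordinate conditioned to be nonpositive. Then, independently with probability $p_x$, replace coordinate $x$ by a draw conditioned to be positive. Call $\sum_{x\in V\setminus\{o\}}p_x$ the *weight* of a set $V$.

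For large $T$ we have $\Pr[f^-(x)>-c_x/2]\le Q(t_x/2)\le1/8$. By Markov's inequality, with probability at least $1/2$ the points with $f^-(x)>-c_x/2$ have weight at most $\alpha/4$. Fix such an $f^-$ and the randomness of the strategy. Let $V$ be the set of points that the strategy visits in $T$ rounds on the objective $f^-$.

*Case 1: $V$ has weight at least $\alpha/2$.* The visited points with $f^-(x)\le-c_x/2=-Ap_x/2$ have weight at least $\alpha/4$. So the regret on $f^-$ is at least $\alpha A/8$. Moreover, $f=f^-$ with probability at least $1-\alpha\ge1/2$.

*Case 2: $V$ has weight less than $\alpha/2$.* With probability at least $(\alpha/2)(1-\alpha)\ge\alpha/4$, exactly one point $x$ is replaced and it lies outside $V$. By (4), its value exceeds $c_x/(4t_x^2)\ge c_x/(8\log T)$ with conditional probability at least $1/2$. The run on $f$ then coincides with the run on $f^-$ and never visits $x$. Hence $R_T\ge T\min_xc_x/(8\log T)$ with probability at least $\alpha/8$.

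One of the two cases occurs with probability at least $1/4$, which proves the lemma. ∎
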